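# The Price of Missing Not-at-Random Sampling in Entrywise Matrix Completion and Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy observations are needed to estimate every entry of an incoherent $n\times n$ matrix of rank $r$ when the observation probabilities are unknown, may depend on the matrix, and are only assumed to be at least $d/n$. Under uniform sampling, $d=\mathrm{poly}(r,\log n)$ is enough. We show that no such guarantee is possible in the Missing Not-at-Random (MNAR) model. For $(\log n)^{\omega(1)}\le r\le n^{o(1)}$ and bounded noise, entrywise consistency has the threshold
$$d=\exp\Big((1+o(1))\sqrt{\log n\,\log r}\Big).$$
Above the threshold, and for $d=n^{o(1)}$, the minimax entrywise error is $d^{-1/2}\,r^{(1/2+o(1))\log n/\log d}$. The lower bound holds for independent masks and binary data. The upper bound is attained in polynomial time, allows dependent masks, and assumes nothing about the singular values. The same threshold decides whether an MNAR source matrix can be used to complete a target whose rows and columns are mostly missing.

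## 1 Introduction

We study entrywise estimation of a low-rank matrix when the mechanism that hides its entries is unknown.

In the Missing Completely-at-Random (MCAR) model, all entries are revealed independently with the same probability. There, $\mathrm{poly}(r,\log n)$ noisy observations per row give accurate estimates of all entries [1, 7, 21]. In the MNAR model each entry has its own *propensity*, which may depend on the matrix [4, 17]. The basic assumption about propensities is *positivity*: they are all at least some $p>0$. Positivity suffices for exact recovery without noise and for small average error [9, 11, 13, 14]. Results in which the entrywise error falls below the noise level have used more structure, such as monotone propensities or fully observed blocks [2, 24].

Transfer learning gives a concrete reason to close this gap. Jalan, Jedra, Mazumdar, Mukherjee and Sarkar [12] complete a target $Q$ with entire rows and columns missing by taking features from a noisy, incomplete source $P$. Their bounds assume that the features of *every* row and column of $P$ can be estimated accurately. Does positivity alone make this possible, and at what cost?

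The cost is superpolynomial in $r$ and $\log n$. A latent factor that is too weak to be detected can still influence which entries are observed, and this slightly biases the estimates of some rows. The bias can grow by a factor of about $\sqrt r$ with each step through the graph of observed entries. With $d=np$, it can do so for $\log n/\log d$ steps. We prove that no estimator avoids this growth, and that nothing worse can happen.

**Contributions.**

(i) We prove a **minimax lower bound** for entrywise MNAR completion (Theorem 2.1). The hard instances produce data that are statistically close to MCAR data.

(ii) We give a **polynomial-time estimator** with the matching exponent (Theorem 2.3), and obtain the **sharp threshold** for consistency (Corollary 2.4). For bounded rank and incoherence and $d\ge n^{\Omega(1)}$, it attains the optimal MCAR rate.

(iii) We prove **end-to-end upper and lower bounds for transfer** from an MNAR source, with no subspace recovery assumption (Theorem 2.8).

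**Setup.** We observe $\widetilde P_{ij}=P_{ij}+E_{ij}$ for $(i,j)$ in a random set $\Omega\subset[n]^2$. Given $\Omega$, the $E_{ij}$ are independent and satisfy $\mathbb E e^{uE_{ij}}\le e^{u^2\sigma^2/2}$ for all real $u$. *Binary data*, where $\widetilde P_{ij}\in\{\pm1\}$ has mean $P_{ij}$, is a special case with $\sigma=1$. The law of $\Omega$ is unknown and may depend on $P$. We consider two classes of laws.

(i) *Independent masks.* Entries are observed independently, with propensities $\pi_{ij}\in[p,1]$.

(ii) *Dominating masks.* $\Omega$ can be coupled with a set $\Omega^\circ\subset\Omega$ that contains each entry independently with probability $p$.

The second class contains the first. It also contains every mask in which each entry has conditional probability at least $p$ of being observed, given the rest of the mask.

### 1.1 Organization of the Paper

Section 2 states the lower bound, the estimator and the consequences for transfer. Section 3 discusses earlier work, and Section 4 lists what remains open. All proofs are in Appendix A.

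### 1.2 Notation and Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The entrywise product is $\circ$, and $J$ is the all-ones matrix. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. Throughout,
$$d:=np,\qquad L:=\frac{\log n}{\log d}.$$

**Definition 1.1 (Incoherent matrices).** For $\mu\ge1$, let $\mathcal M(r,\mu)$ consist of the $n\times n$ matrices of rank at most $r$ whose compact SVD $U\Sigma V^\top$ satisfies $\|U^\top e_i\|^2,\|V^\top e_i\|^2\le\mu r/n$ for all $i$. We write $\nu:=\mu r$.

## 2 Main Findings

### 2.1 Lower Bound for Independent Masks

**Theorem 2.1 (Minimax lower bound).** For every $\delta\in(0,1)$ there is $C_\delta$ with the following property. Suppose that
$$n\ge C_\delta,\qquad \log^2n\le d\le n^{1/C_\delta},\qquad C_\delta\log d\le r\le d.$$
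For every estimator $\widehat P$ there are $P\in\mathcal M(r,3)$ with $\|P\|_{\max}\le1/2$ and propensities $\pi_{ij}\ge p$ such that, for binary data and an independent mask, with probability at least $1/3$,
$$\|\widehat P-P\|_{\max}\ \ge\ \frac1{C_\delta}\min\left\{1,\ \frac1{\sqrt d}\Big(\frac{r}{400\log d}\Big)^{(1-\delta)L/2}\right\}.\tag{1}$$

The idea is as follows. View $\Omega$ as a bipartite graph and perturb the feature vector of one row. This shifts the means of that row's observations. On a hidden half of those observations, perturb the column so that the shift is reversed. A binary observation whose shift has a fair random sign looks exactly like an unshifted one.

Each perturbed column now shifts its other observations. These shifts are smaller by a factor of about $\sqrt r$, because different rows have nearly orthogonal features. We hide them in the same way and repeat. After almost $L$ steps, the remaining shifts are of order $d^{-1/2}$. We cancel those by selection on a rank-one factor that lies below the detection threshold.

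### 2.2 Estimation Framework

The estimator takes $p,r,\mu$ and $\sigma>0$ as inputs. It does not estimate the propensities. For a large absolute constant $C_0$, set
$$L':=\frac{\log n}{\log(d/\log^4n)},\qquad t:=\lceil L'\rceil+2,\qquad A:=(434\nu)^{(t+3)/2},\qquad k:=8\lceil\log_2A\rceil,$$
$$K:=kt+1,\qquad d':=d/K,\qquad \lambda:=C_0\sqrt{\log n/d'},\qquad \kappa:=A\lambda.$$
Assign each observed entry independently and uniformly to one of $K$ batches, numbered from $0$.

**Definition 2.2 (Admissible weights).** A matrix $W$ is admissible for a batch if it is supported on that batch, its entries lie in $[0,1/d']$, its row and column sums are at most $2$, and $\|W-J/n\|\le\lambda$.

These constraints are convex. Let $D_i(W)$ be the diagonal matrix formed from row $i$ of $W$.

**One round.** The input is a matrix $X$ of rank at most $r$ and a bound $\rho$ on its entrywise error. Put $\varepsilon:=\lambda(\sqrt{2r}\,\rho+\sigma)$.

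1. *Spectral step.* Use weights $W$ that are admissible for batch $0$ and are chosen from the mask alone. Let $Z=X+nW\circ(\widetilde P-X)$, and let $\Pi$ project onto the top $r$ left singular vectors of $Z$. Replace each column $Xe_j$ by the point nearest to $\Pi Ze_j$ in
$$\{y\in\operatorname{range}\Pi:\ \|y-\Pi Xe_j\|\le\rho\sqrt n\}.\tag{2}$$
Set $m=5\nu\varepsilon^2$ and $s=m\sqrt n/\lambda$.

2. *Regression steps.* Repeat the following $t$ times.

   (a) Find $W$ admissible for the current batch, and $\eta\in\mathbb R_{\ge0}^n$ with $\|\eta\|\le8\lambda s$, such that
   $$\tfrac1nXX^\top\preceq8XD_i(W)X^\top+n(26m+\eta_i)I\quad\text{for all }i.\tag{3}$$

   (b) For every $i$, let $\hat x_i$ minimize $\sum_jW_{ij}(\widetilde P_{ij}-x^\top Xe_j)^2$ over $\|x\|^2\le\nu/n$. Replace $X$ by the matrix with rows $\hat x_i^\top X$.

   (c) Replace $(m,s)$ by $(434\nu m,\,434\nu\lambda s)$, and exchange the roles of rows and columns.

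3. Return $X$ in its original orientation, with the new bound $\kappa(\rho+\sigma)$.

**The estimator.** Start from $X=0$ and $\rho=2\sqrt n\,(\max|\widetilde P_{ij}|+C_0\sigma\sqrt{\log n})$, where the maximum is over batch $0$. While $\rho>\sigma\sqrt{d'}$, run rounds using only batch $0$. Then run $k$ more rounds, with a new batch for each regression step. Output the last $X$ as $\widehat P$. If a program is infeasible, output $0$.

**Theorem 2.3 (Error bound for dominating masks).** Let $P\in\mathcal M(r,\mu)$, $n\ge C$ and $d\ge\log^{16}n$. Suppose that
$$\mathcal R:=(C\mu r)^{L'/2+4}\sqrt{\frac{\log n}{d}}\ \le\ 1.$$
For every dominating mask, with probability at least $1-n^{-3}$, the estimator has rank at most $r$ and satisfies
$$\|\widehat P-P\|_{\max}\le\sigma\mathcal R.$$
It uses $\mathrm{poly}(n,\log(2+\|P\|_{\max}/\sigma))$ SVDs and convex programs of polynomial size.

The spectral step makes the *average* squared error of the columns small. A regression step multiplies this average by $O(\nu)$, but shrinks the relative size of the excess over the average by $\lambda\approx d^{-1/2}$. After about $L$ steps no row or column is exceptional. The resulting loss, about $\nu^{L/2}$, is the one that Theorem 2.1 shows to be necessary when $\mu$ is bounded.

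### 2.3 The Threshold for Consistency

By *minimax error* we mean the smallest entrywise error that an estimator can guarantee with probability greater than $2/3$.

**Corollary 2.4 (Sharp threshold).** Fix $\mu\ge3$ and $\delta\in(0,1)$. Let $(\log n)^{\omega(1)}\le r\le n^{o(1)}$, and put $\psi=\sqrt{\log n\log r}$. For binary data with mean in $\mathcal M(r,\mu)$, and for either class of masks:

(i) If $\log d\le(1-\delta)\psi$, the minimax error is bounded away from zero.

(ii) If $\log d\ge(1+\delta)\psi$, the minimax error tends to zero. If also $d=n^{o(1)}$, it equals $r^{(1/2+o(1))L}/\sqrt d$.

**Remark 2.5 (Smaller ranks).** For all $\log n\le r\le n^{o(1)}$, the two theorems place the threshold at $\exp(\Theta(\psi))$. For $C\log\log n\le r\le\sqrt{\log n}$, Theorem 2.1 with $\delta=1/2$ shows that $d\ge e^{cr}$ is necessary. If $\mu r=O(1)$ and $d\ge n^\alpha$ for a fixed $\alpha>0$, Theorem 2.3 gives error $O(\sigma\sqrt{\log n/d})$, the optimal rate under MCAR sampling.

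**Remark 2.6 (Average error).** The obstruction concerns entrywise error only. For binary data, a single spectral step with one batch, $X=0$ and $\rho=1$ has mean squared error $O(\mu r^2\log n/d)$ whenever $d\ge C\log n$. See Lemma A.7.

### 2.4 Transfer from an MNAR Source

We use the active sampling model of [12]. After seeing $\widetilde P$, the learner chooses multisets of $T_{\rm row}$ rows and $T_{\rm col}$ columns. It observes that submatrix of $Q$ with independent $\mathcal N(0,\sigma_Q^2)$ noise.

**Definition 2.7 (Bounded shift).** The pair $(P,Q)$ has shift at most $b$ if $Q=T_1P=PT_2$ for some matrices with $\|T_1\|,\|T_2\|\le b$.

In particular, the row and column spaces of $Q$ lie in those of $P$, as in [12]. Conversely, any pair with these inclusions has shift at most $\|Q\|$ divided by the smallest nonzero singular value of $P$.

**Theorem 2.8 (End-to-end transfer).**

(i) Assume the conditions of Theorem 2.3, shift at most $b$, and $T_{\rm row},T_{\rm col}\ge Cr\log n$. Apply the $G$-optimal sampling and least-squares estimator of [12] to the singular vectors of $\widehat P$. With probability $1-O(n^{-3})$,
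$$\|\widehat Q-Q\|_{\max}\le Cr\sigma_Q\sqrt{\frac{\log n}{T_{\rm row}T_{\rm col}}}+Cb\,r\sqrt{\mu r}\;\sigma\mathcal R.$$

(ii) Assume the conditions of Theorem 2.1 and $T_{\rm row},T_{\rm col}\le n^{\delta/10}$. Then the lower bound (1) holds for $\|\widehat Q-Q\|_{\max}$ over pairs of shift at most $2$, for every learner, even if $\sigma_Q=0$.

Take $b=2$, $\sigma_Q=O(1)$, and budgets between $Cr\log n$ and $n^{o(1)}$. In the setting of Corollary 2.4, the extra factor $r^{3/2}$ is $e^{o(\psi)}$. Consistent transfer therefore has the same threshold $\log d=(1+o(1))\sqrt{\log n\log r}$.

## 3 Related Work

**Matrix completion.** Entrywise bounds under MCAR sampling appear in [1, 7], and [21] weakens the spectral assumptions. Recent papers settle the order of the noiseless MCAR sample complexity [10, 25].

For nonuniform masks, average-error bounds are given in [4, 14, 17, 23]. Entrywise bounds are known for monotone propensities [24], for masks with suitable observed blocks [2, 3], and for additive and rank-one matrices on general graphs [8]. Informative missingness is also studied in [6]. To our knowledge, the growth with $\log n/\log d$ has not been identified before, and it was not known whether $\mathrm{poly}(r,\log n)$ observations per row suffice under positivity alone.

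**Semi-random models.** The closest algorithmic work is that of Cheng and Ge [9] and Kelner, Li, Liu, Sidford and Tian [13]. The latter obtains high-accuracy recovery from $\mathrm{poly}(r,\mu,\log n)$ observations per row, with a noisy guarantee that scales with the magnitude of the noise. Theorem 2.1 shows that, at this sample size, the entrywise error cannot in general be made much smaller than the noise.

Reweighting observations to resemble an expander is an existing idea [9, 11, 14, 23]. Our spectral step uses the factorization-norm argument of [11, 14]. Alternating an average-case improvement with a repair of bad rows also appears in [13]. The design constraint (3) and the analysis of the regression steps are what yield the sharp exponent here.

Moitra, Perry and Wein [18] showed that seemingly helpful changes to a random graph can move a statistical threshold. The last step of our lower bound uses the second moment method familiar from community detection [19].

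**Transfer learning.** The target sampling scheme and the least-squares estimator in Theorem 2.8 are due to Jalan et al. [12]. Their lower bounds treat $P$ as known, and their upper bounds assume row-wise recovery of its singular subspaces. Theorem 2.8 accounts for the cost of learning the source.

## 4 Conclusion and Future Work

Under positivity alone, entrywise completion costs a factor of about $\sqrt r$ for each of the $\log n/\log d$ steps needed to cross the observation graph. This fixes the consistency threshold for both completion and transfer.

Three cases remain open. For bounded rank, we do not know the minimax error when $d$ is below $\exp(C\sqrt{\log n})$. Our lower bound uses binary data and does not cover i.i.d. Gaussian noise of known variance, where second moments carry additional information. Finally, the hard instances have propensities ranging from about $p$ to $1$. It would be useful to know the rate as a function of the ratio between the largest and smallest propensity.

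## A Proofs and Additional Results

### A.1 Preliminaries

Besides the scalar and matrix Chernoff, Bernstein and sub-Gaussian series inequalities [22], we use three known facts.

**Lemma A.1.**

(i) If $\Delta$ has rank at most $h$, then $\Delta_{ij}=\langle\alpha_i,\beta_j\rangle$ for vectors with $\max_i\|\alpha_i\|\max_j\|\beta_j\|\le\sqrt h\,\|\Delta\|_{\max}$ [15]. Hence $\|H\circ\Delta\|\le\sqrt h\,\|\Delta\|_{\max}\|H\|$ for every $H$.

(ii) If $H$ is symmetric with $\|H\|_F\le c$ and $s$ has independent uniform signs, then $\mathbb E\exp(s^\top Hs)\le\exp(\operatorname{tr}H+C\|H\|_F^2)$ [20].

(iii) If $h=o(n)$, all singular values of an $n\times h$ matrix of independent uniform signs are $(1+o(1))\sqrt n$ with probability $1-o(1)$ [16, Theorem 4.6.1].

### A.2 Proof of Theorem 2.1

We construct two random instances whose data have nearly the same law and whose $(1,1)$ entries differ. Terms $o(1)$ are for fixed $\delta$ and $n\to\infty$, uniformly over the allowed $d$ and $r$.

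**Parameters.** Let $\gamma=\delta/5$, $c_0=\lceil2/\gamma\rceil$ and $N=4^{c_0}$. Let $\ell$ be the largest even integer with
$$\ell\le\min\{(1-3\gamma)L,\ \gamma\log_2d-1\}.\tag{4}$$
In this subsection $k=\lfloor(r-1)/2\rfloor$. For a small absolute constant $c_1$, set
$$D=2^{\ell+1}d,\qquad q=\frac Dn,\qquad \theta^2=\frac{32\log D}{k},\qquad \varepsilon=\frac{c_1}{\sqrt D},\qquad \tau=\frac1N\min\Big\{\frac1{32},\,\varepsilon\theta^{-\ell}\Big\}.$$
Write $L_D=\log n/\log D$. We have $D\le d^{1+\gamma}$. So, for $C_\delta$ large enough,
$$2\le\ell\le(1-2\gamma)L_D,\qquad \gamma L_D\ge4N+6,\qquad (2D)^{\ell+2N+3}\le n^{1-\gamma},\qquad k\le n^{\gamma/2},\qquad \theta\le\tfrac12.\tag{5}$$

Also $2\theta^2\le400\log d/r$, and therefore
$$\varepsilon\theta^{-\ell}\ge\frac{c_1}{\sqrt{2d}}\Big(\frac r{400\log d}\Big)^{\ell/2}.$$
If the first term in (4) is the smaller one, then $\ell\ge(1-\delta)L$. Otherwise $\ell\ge(\gamma/2)\log_2d$, and the right side is at least $c_1/\sqrt2$ once $C_\delta\ge400\cdot2^{2/\gamma}$. It thus suffices to prove the lower bound $\tau/2$.

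**The graph and the features.** Let $\Omega$ contain each row–column pair independently with probability $q$. Call row $1$ the *root*. Give each vertex $x$ two independent uniform vectors $f_x,g_x\in\{\pm k^{-1/2}\}^k$.

For a path $\mathbf x=(x_0,\dots,x_t)$ starting at the root, let $x_{-1}$ be column $1$ and define
$$w(\mathbf x)=\prod_{s=1}^t\langle f_{x_{s-2}},f_{x_s}\rangle.$$
The *cycle rank* of a connected graph is its number of edges minus its number of vertices plus one. Call a graph *good* if it has the following properties.

- **(G1)** All degrees are at most $2D$, and column $1$ has distance more than $\ell+1$ from the root.
- **(G2)** Every connected subgraph that contains the root and has cycle rank $h\in[1,c_0]$ has more than $(1-\gamma)hL_D$ edges.
- **(G3)** Every path of length $t\le\ell+1$ from the root has $|w(\mathbf x)|\le(\theta/2)^t$.

Deleting edges preserves these properties.

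**Lemma A.2.** $\Omega$ is good with probability $1-o(1)$.

*Proof.* The degree bound follows from Chernoff's inequality, since $D\ge\log^2n$. On that event, the ball of radius $\ell+1$ has at most $n^{1-\gamma}$ vertices. Symmetry among the columns gives (G1).

For (G2), take a violating subgraph and repeatedly delete leaves other than the root. What remains is a subdivision of a rooted multigraph with at most $2h$ vertices and $3h$ edges. There are $O_\gamma(L_D^{3h})$ possible shapes. A shape with $e\le(1-\gamma)hL_D$ edges has $e-h$ vertices besides the root. Its expected number of copies is at most $n^{e-h}q^e=D^en^{-h}\le n^{-\gamma}$. A union bound gives (G2).

For a fixed path avoiding column $1$, the $t$ factors $X_s$ of $w(\mathbf x)$ are independent averages of $k$ uniform signs. Thus $\mathbb Ee^{kX_s^2/4}\le\sqrt2$, and
$$\mathbb P\Big(\sum_sX_s^2>\frac{8t\log D}{k}\Big)\le\Big(\frac{\sqrt2}{D^2}\Big)^t.$$
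The expected number of paths of length $t$ is at most $D^t$. Summing over $t\ge1$ and applying the arithmetic–geometric mean inequality gives (G3). ∎

The ball of radius $\ell$ may contain many cycles. The next lemma gives the control that we need.

**Lemma A.3.** In a good graph:

(a) Every non-backtracking walk of length at most $\ell+1$ from the root is a path.

(b) For each $t\le\ell$, at most $N$ paths of length $t$ from the root end at any given vertex.

(c) Let $S$ be the set of endpoints of paths of length $\ell$ from the root. The edges meeting $S$ form a forest with no path of more than $2N$ edges.

*Proof.* A walk violating (a), stopped at its first repeated vertex, violates (G2) with $h=1$.

Let $\Gamma_0$ be any path with at most $2N+1$ edges, possibly a single vertex. Fix $t\le\ell$. We claim that at most $N$ paths of length $t$ from the root end in $\Gamma_0$. Assume there is at least one, and let $\Gamma$ be the union of $\Gamma_0$ with all of them.

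Build $\Gamma$ as follows. Start from $\Gamma_0$ and one of the paths, stopped when it first meets $\Gamma_0$. This is a tree. Then repeatedly add a segment of one of the paths whose endpoints are present and whose edges and interior vertices are new. Each addition raises the cycle rank by one and adds at most $\ell$ edges. If the rank reached $c_0$, the number of edges would be at most
$$(c_0+1)\ell+2N+1\le(1-2\gamma)c_0L_D+2L_D\le(1-\gamma)c_0L_D,$$
contrary to (G2). So $\Gamma$ has cycle rank $h<c_0$.

Only the root and the ends of $\Gamma_0$ can be leaves of $\Gamma$. Hence $\sum_v(\deg_\Gamma v-2)_+\le2h+1$. A path from the root visits each vertex at most once. It has at most $2^{(\deg_\Gamma v-2)_+}$ continuations at $v$, or twice that many at the root. So there are at most $2^{2h+2}\le N$ such paths of length $t$. This proves the claim, and (b) follows.

Since $\ell$ is even, $S$ consists of rows. A path of $2N+1$ edges that all meet $S$ would contain $N+1$ vertices of $S$, contrary to the claim. A cycle of such edges therefore has length at most $2N+1$. Together with a shortest path from the root, it would violate (G2) with $h=1$. This proves (c). ∎

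**The null instance.** Let
$$P^0_{ij}=\tfrac18\big(\langle g_i,f_j\rangle+\langle f_i,g_j\rangle\big).$$
Under $\mathbb P_0$, all propensities equal $q$ and the binary data have mean $P^0$.

**The alternative mask.** Give each $e\in\Omega$ independent fair marks $m_1(e),\dots,m_{\ell+1}(e)\in\{0,1\}$. Set all marks to zero for $e\notin\Omega$. Let $G$ consist of the edges with some nonzero mark, and let $B$ be the ball of radius $\ell$ about the root in $G$.

Let $\mathcal F$ record the features, the set $B$, and the marks of all pairs meeting $B$. Call the edges of $G$ meeting $B$ *exposed*. Every exposed edge has its row in $B$, because $\ell$ is even.

The event $\{B=B_0\}$ depends only on the marks of pairs meeting $B_0$. Therefore, given $\mathcal F$, the entries of the mask are independent. Their propensities are $1$ on exposed edges, $q$ on pairs not meeting $B$, and
$$\frac{q2^{-\ell-1}}{1-q+q2^{-\ell-1}}\in[p,q]$$
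on the remaining pairs. We may thus choose the matrix using $\mathcal F$ and fresh randomness, and still have an independent mask with propensities at least $p$.

**The alternative matrix.** If the graph of exposed edges is not good, set $P^1=P^0$. Suppose now that it is good. Call a path from the root *marked* if its $s$-th edge has $m_s=1$ for every $s$. Define
$$z_x=\tau\sum_{t=0}^{\ell}(-2)^t\sum_{\substack{\text{marked }(x_0,\dots,x_t)\\ x_t=x}}w(\mathbf x)\,f_{x_{t-1}},\qquad \Delta_{ij}=\langle z_i,f_j\rangle+\langle f_i,z_j\rangle.$$
These quantities are determined by $\mathcal F$. By (G3) and Lemma A.3(b), $\|z_x\|\le N\tau\sum_t\theta^t\le1/16$.

For an edge $e$ and $1\le t\le\ell+1$, define
$$h_t(e)=\tau(-2)^{t-1}\sum_{\mathbf x}w(\mathbf x).$$
The sum is over paths of length $t$ from the root whose last edge is $e$ and whose first $t-1$ edges form a marked path. Given $\Omega$ and the features, $h_t$ depends only on $m_1,\dots,m_{t-1}$.

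Let $S'$ be the set of endpoints of marked paths of length $\ell$, and let $F$ be the set of exposed edges meeting $S'$. By Lemma A.3(c), $F$ is a forest. Put
$$a_e=-2m_{\ell+1}(e)\,h_{\ell+1}(e)/\varepsilon.$$
This vanishes outside $F$ and is determined by $\mathcal F$. It satisfies $|a_e|\le N\tau\theta^{\ell+1}/\varepsilon\le1$.

We next choose a weak factor $\xi$. Set $\xi_i=0$ for rows $i\in B\setminus S'$. Give every other vertex a sign, as follows. For $e=(i,j)\in F$, draw the products $\xi_i\xi_j$ independently with means $a_e$. Then draw one independent uniform sign for each component of $F$, counting isolated vertices as components. Finally, set
$$P^1_{ij}=P^0_{ij}+\Delta_{ij}+\varepsilon\xi_i\xi_j.$$
Under $\mathbb P_1$, the binary data have mean $P^1$. Note that $\|P^1\|_{\max}\le\frac14+\frac18+\varepsilon\le\frac12$.

The root has $z=\tau f_{x_{-1}}$ and $\xi=0$, and column $1$ has $z=0$. Hence
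$$P^1_{11}-P^0_{11}=\Delta_{11}=\tau.\tag{6}$$

**Incoherence.** We can write $P^1=\Phi\operatorname{diag}(I_{2k}/8,\,\varepsilon k)\Psi^\top$, where $\Phi$ and $\Psi$ have rows
$$(g_i+8z_i,\ f_i,\ \xi_i/\sqrt k)\qquad\text{and}\qquad(f_j,\ g_j+8z_j,\ \xi_j/\sqrt k).\tag{7}$$
These rows have squared norm at most $5$. Each of $\Phi,\Psi$ can be coupled to agree, outside at most $n^{1-\gamma}$ rows, with a matrix of independent entries $\pm k^{-1/2}$. Since $n^{1-\gamma}=o(n/k)$, Lemma A.1(iii) shows that all their singular values are $(1+o(1))\sqrt{n/k}$ with probability $1-o(1)$.

Orthonormal bases of their column spaces then have squared row norms at most $(5+o(1))k/n\le3r/n$. So $P^1\in\mathcal M(r,3)$ with probability $1-o(1)$. The same argument applies to $P^0$.

**Comparing the two laws.** Define an intermediate law $\mathbb P_*$ with the same features, mask and marks. Given these, its observations are independent with means $P^0_e+\Delta_e+\varepsilon a_e$. When the exposed graph is not good, use the means $P^0_e$. Total variation distances below refer to the features, $\Omega$ and $\widetilde P$.

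**Lemma A.4 (Exact cancellation).** Given the features and a good $\Omega$, the observations have the same law under $\mathbb P_*$ and $\mathbb P_0$.

*Proof.* Fix $e=\{x,y\}\in\Omega$. Consider the contribution to $\langle z_x,f_y\rangle$ of a marked path of length $t$ ending at $x$.

If $x_{t-1}\ne y$, appending $y$ gives a path, by Lemma A.3(a). The contribution is the corresponding term of $h_{t+1}(e)$. If $x_{t-1}=y$, then $t\ge1$ by (G1). Since $\|f_y\|=1$, the contribution is $-2$ times a term of $h_t(e)$, and it occurs exactly when $m_t(e)=1$.

Summing over paths and over both endpoints of $e$ gives
$$\Delta_e+\varepsilon a_e=\sum_{t=1}^{\ell+1}\big(1-2m_t(e)\big)h_t(e).$$
The probability of observing $(y_e)_{e\in\Omega}$ under $\mathbb P_*$ is therefore
$$2^{-|\Omega|}\,\mathbb E_m\prod_{e\in\Omega}\Big(1+y_eP^0_e+y_e\sum_{t=1}^{\ell+1}\big(1-2m_t(e)\big)h_t(e)\Big).$$
Each mark $m_{\ell+1}(e)$ occurs in only one factor, and that factor is affine in it. Averaging over these marks removes all terms with $t=\ell+1$. The same argument then removes the terms with $t=\ell$, and so on. What remains is $2^{-|\Omega|}\prod_e(1+y_eP^0_e)$. ∎

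**Lemma A.5 (The weak factor is undetectable).** If $c_1$ is small enough, then $\mathrm{TV}(\mathbb P_1,\mathbb P_*)\le1/20$.

*Proof.* Condition on $\mathcal F$ with a good exposed graph. Otherwise the two laws coincide.

On exposed edges outside $F$, the weak factor is zero. On $F$, the products $\xi_i\xi_j$ are independent with means $a_e$. So the observations on exposed edges have the same joint law under $\mathbb P_1$ and $\mathbb P_*$. Condition on these observations too. The component signs of $\xi$ remain independent and uniform, and independent of the products along $F$.

Let $u=P^0+\Delta$. For a pair $e=(i,j)$ that is not exposed, the likelihood ratio given $\xi$ is
$$1+\mathbf 1\{e\in\Omega\}\,\frac{\varepsilon\xi_i\xi_j\widetilde P_e}{1+u_e\widetilde P_e}.$$
Take two independent conditional copies $\xi,\xi'$ and put $\omega_x=\xi_x\xi'_x$. The conditional $\chi^2$ divergence satisfies
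$$1+\chi^2=\mathbb E\prod_{e\text{ not exposed}}\Big(1+\frac{\pi_e\varepsilon^2}{1-u_e^2}\,\omega_i\omega_j\Big)\le\mathbb E\exp\Big(\sum_{e\text{ not exposed}}\frac{\pi_e\varepsilon^2}{1-u_e^2}\,\omega_i\omega_j\Big).$$
Every coefficient is at most $2q\varepsilon^2$.

Condition on the products along $F$ in both copies. The exponent becomes $s^\top Hs$, where $s$ has one independent uniform sign per component. Here $H$ is symmetric and $|H_{\alpha\beta}|\le2q\varepsilon^2n_\alpha n_\beta$, with $n_\alpha$ the size of component $\alpha$. By (G1), Lemma A.3(c) and (5),
$$\sum_\alpha n_\alpha^2\le2n+(2D)^{\ell+2}(2D)^{2N+1}\le3n.$$
Thus $\operatorname{tr}H$ and $\|H\|_F$ are both at most $6D\varepsilon^2=6c_1^2$. For small $c_1$, Lemma A.1(ii) gives $\chi^2\le1/100$. Finally, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

*Proof of Theorem 2.1.* Lemmas A.2, A.4 and A.5 give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/20+o(1)$. Since $P^0_{11}$ is a function of the features, (6) shows that every estimator satisfies
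$$\mathbb P_0\big(|\widehat P_{11}-P^0_{11}|\ge\tau/2\big)+\mathbb P_1\big(|\widehat P_{11}-P^1_{11}|\ge\tau/2\big)\ge\tfrac{19}{20}-o(1).$$
Up to mass $o(1)$, each law is a mixture of instances allowed in the theorem. For large $n$, one of these instances has error probability at least $1/3$. ∎

### A.3 Proof of Theorem 2.3

We use the parameters of Section 2.2. Since $t\le L'+3$ and $K=O(t^2\log(434\nu))$, a large enough constant in $\mathcal R$ ensures $4\kappa\le\mathcal R\le1$. In particular $A\le\sqrt d$, so $K\le10\log^2n$. For $n\ge C$ it follows that
$$\lambda^2\le\frac{\log^4n}{d},\qquad \sqrt n\,\lambda^{t-2}\le1,\qquad d'\ge C_0^2\,\nu\log n.\tag{8}$$

Couple $\Omega^\circ\subset\Omega$ so that $\Omega^\circ$ is independent of the noise given $\Omega$. For a batch, let $W^\circ$ be $1/d'$ times the indicator of its intersection with $\Omega^\circ$. The estimator does not know $W^\circ$. We use it only to prove feasibility.

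**Lemma A.6.** With probability at least $1-n^{-4}$, the following hold.

(a) For every batch, $W^\circ$ is admissible and $PP^\top/n\preceq2PD_i(W^\circ)P^\top$ for all $i$. The same holds after transposition.

(b) The weights of the spectral step satisfy $\|W\circ E\|\le\lambda\sigma$.

(c) $|E_{ij}|\le C_0\sigma\sqrt{\log n}$ on $\Omega$.

*Proof.* The entries of $d'W^\circ$ are independent Bernoulli variables with mean $d'/n$. Chernoff's inequality bounds the row and column sums. Matrix Bernstein, with variance parameter and summand bound both at most $1/d'$, gives $\|W^\circ-J/n\|\le\lambda$.

The matrix $nV^\top D_i(W^\circ)V$ has mean $I$. It is a sum of independent positive semidefinite terms of norm at most $\nu/d'$. By (8) and matrix Chernoff it dominates $I/2$. This proves (a).

Given the masks, $W\circ E$ is a sub-Gaussian matrix series with variance parameter at most $2\sigma^2/d'$. This gives (b). Part (c) is a union bound. For large $C_0$, each individual failure probability is at most $n^{-10}$. ∎

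Work on this event. The *column errors* of a matrix $X$ are $b_j=\|(X-P)e_j\|^2/n$, and row errors are defined in the same way. Call $b\in\mathbb R_{\ge0}^n$ *$(m,s)$-flat* if its mean is at most $m$ and $\|(b-m\mathbf 1)_+\|\le s$.

**Lemma A.7 (Spectral step).** Suppose $X$ has rank at most $r$ and $\|X-P\|_{\max}\le\rho$. The output of the spectral step has rank at most $r$, and its column errors are $(m,m\sqrt n/\lambda)$-flat with $m=5\nu\varepsilon^2$.

*Proof.* We have $Z-P=(nW-J)\circ(P-X)+nW\circ E$. Lemmas A.1(i) and A.6(b) give $\|Z-P\|\le n\varepsilon$, and hence $\|(I-\Pi)P\|\le2n\varepsilon$. Since $Pe_j=PVV^\top e_j$,
$$\|(I-\Pi)Pe_j\|^2/n\le4\nu\varepsilon^2.$$

The convex set (2) contains $\Pi Pe_j$. Let $nv_j$ be the squared distance from the new column $j$ to this point. Then $v_j\le4\rho^2$ and $nv_j\le\|\Pi(Z-P)e_j\|^2$. Therefore
$$\sum_jv_j\le rn\varepsilon^2,\qquad \|v\|^2\le4\rho^2rn\varepsilon^2\le2n\varepsilon^4/\lambda^2.$$
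The new column errors are at most $4\nu\varepsilon^2+v_j$, which proves the lemma. ∎

In a regression step, write $\|y\|_i^2=\sum_jW_{ij}y_j^2$. Project row $i$ of $E$ onto the row space of $X$ in this seminorm, and let $N_i$ be the squared seminorm of the projection.

**Lemma A.8 (Regression step).** Suppose the column errors $b$ of $X$ are $(m,s)$-flat, with $\lambda s\le m\sqrt n$. Then step 2(a) is feasible. If also $N_i\le m$ for all $i$, the row errors of the output are $(434\nu m,\,434\nu\lambda s)$-flat.

*Proof.* Put $v=(b-m\mathbf 1)_+$. Its mean is at most $m$. For every admissible $W$, coordinatewise,
$$Wb\le2m\mathbf 1+Wv\le3m\mathbf 1+u,\qquad u:=|(W-J/n)v|,\qquad \|u\|\le\lambda s.\tag{9}$$

Let $\Delta=X-P$. Bounding a positive semidefinite matrix by its trace gives $\Delta\Delta^\top/n\preceq nmI$ and $\Delta D_i(W)\Delta^\top\preceq n(Wb)_iI$. With Lemma A.6(a),
$$\tfrac1nXX^\top\preceq4PD_i(W^\circ)P^\top+2nmI\preceq8XD_i(W^\circ)X^\top+n\big(8(W^\circ b)_i+2m\big)I.$$
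Applying (9) to $W^\circ$ and taking $\eta=8u$ proves feasibility.

Now let $(W,\eta)$ be the pair actually chosen, and let $u$ be given by (9) for this $W$. The vector $x_i=UU^\top e_i$ is feasible in step 2(b), and $x_i^\top P=e_i^\top P$. Put $y_i=\hat x_i-x_i$, so that $\|y_i\|^2\le4\nu/n$.

The fitted row is a projection onto a convex subset of the row space of $X$. Projections are nonexpansive, so
$$\|y_i^\top X\|_i\le\|x_i^\top\Delta\|_i+\sqrt{N_i}\le\sqrt{\nu(Wb)_i}+\sqrt m.$$
Constraint (3) then gives
$$\|y_i^\top X\|^2/n\le16\nu(Wb)_i+16m+4\nu(26m+\eta_i).$$

The error in the new row is $y_i^\top X+x_i^\top\Delta$, and $\|x_i^\top\Delta\|^2/n\le\nu m$. Using (9), the new row error is at most
$$338\nu m+\nu(32u_i+8\eta_i).$$
The vector $32u+8\eta$ has norm at most $96\lambda s$, so its mean is at most $96\lambda s/\sqrt n\le96m$. Both flatness conditions follow. ∎

**Lemma A.9 (One round).** Suppose the input has rank at most $r$ and entrywise error at most $\rho$. Suppose also that $N_i\le r\varepsilon^2$ in every regression step. Then the output has rank at most $r$ and entrywise error at most $\kappa(\rho+\sigma)$.

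*Proof.* Regression does not increase the rank. By Lemmas A.7 and A.8, the errors after $h$ regression steps are $(m_h,s_h)$-flat, where
$$m_h=5\nu(434\nu)^h\varepsilon^2,\qquad s_h=m_h\sqrt n\,\lambda^{h-1}.$$
By (8), $s_h\le m_h$ for $h\ge t-1$. In the orientation of the last step, every input column error is thus at most $2m_{t-1}$, and every output row error is at most $2m_t$.

In the notation of Lemma A.8, the error of entry $(i,j)$ is $\hat x_i^\top\Delta e_j+y_i^\top Pe_j$. The first term has absolute value at most $\sqrt{2\nu m_{t-1}}$. The vector
$$y_i^\top P=(\hat x_i^\top X-e_i^\top P)-\hat x_i^\top\Delta$$
has norm at most $\sqrt{2nm_t}+\sqrt{n\nu m_{t-1}}$. It lies in the row space of $P$, so each of its entries is at most $\sqrt{\nu/n}$ times its norm. The total error is at most $2\sqrt{\nu m_t}\le A\lambda(\rho+\sigma)$. ∎

*Proof of Theorem 2.3.* By Lemma A.6(a), $\|e_i^\top P\|^2\le2n\sum_jW^\circ_{ij}P_{ij}^2$. With part (c), this shows that the initial $\rho$ bounds $\|P\|_{\max}$.

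While $\rho>\sigma\sqrt{d'}$, part (c) gives
$$N_i\le2C_0^2\sigma^2\log n\le2\lambda^2\rho^2\le\varepsilon^2,$$
however $X$ and $W$ depend on the noise. So Lemma A.9 applies. Since $\kappa\le1/4$, each of these rounds at least halves $\rho$. This also bounds the number of rounds.

In the last $k$ rounds, condition on the masks and on the batches already used. Then $X$ and $W$ are fixed, and the noise in the current batch is independent of them. Each $N_i$ is a sum of at most $r$ squares of sub-Gaussian variables with variance parameter at most $\sigma^2/d'$. With probability at least $1-n^{-4}$, we have $N_i\le r\sigma^2\lambda^2\le r\varepsilon^2$ in all these steps. Lemma A.9 gives
$$\|\widehat P-P\|_{\max}\le\kappa^k\sigma\sqrt d+\frac{\kappa\sigma}{1-\kappa}.$$

If $A\ge d^{1/8}$, then $\kappa^{k-1}\le2^{1-k}\le d^{-1/2}$. Otherwise (8) and $d\ge\log^{16}n$ give $\kappa\le d^{-1/4}$, and again $\kappa^{k-1}\le d^{-1/2}$. The error is therefore at most $3\kappa\sigma\le\sigma\mathcal R$. ∎

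### A.4 Proof of Corollary 2.4

The assumptions give $\log\log n=o(\log r)$, $\log r=o(\psi)$ and $\psi=o(\log n)$. Also $L\log r=\psi^2/\log d$. Decreasing $d$ enlarges both classes of masks, so the minimax error is nonincreasing in $d$.

For (i), take $\log d=(1-\delta)\psi$. Theorem 2.1 applies. The logarithm of the second term in (1) is $(\delta/2-o(1))\psi$, which is positive for large $n$.

For (ii), take $(1+\delta)\psi\le\log d=o(\log n)$. Then $L\to\infty$ and $L'=(1+o(1))L$. Hence $\mathcal R=r^{(1/2+o(1))L}/\sqrt d$, which tends to zero. Theorem 2.3 gives the upper bound, and monotonicity gives consistency for larger $d$. Theorem 2.1, with its parameter $\delta$ taken arbitrarily small, gives the matching lower bound. ∎

### A.5 Proof of Theorem 2.8

*Part (i).* Let $\hat u_i$ be the rows of an orthonormal basis for the column space of $\widehat P$. By the Kiefer–Wolfowitz theorem [5], a $G$-optimal design has a second moment matrix $H$ with $\hat u_i^\top H^{-1}\hat u_i\le r$ for all $i$. Let $R$ be the sampled multiset of rows. Matrix Chernoff gives, with probability $1-O(n^{-3})$,
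$$\max_i\ \hat u_i^\top\Big(\sum_{a\in R}\hat u_a\hat u_a^\top\Big)^{-1}\hat u_i\le\frac{Cr}{T_{\rm row}}.$$
So the least-squares coefficients that express any row through the sampled rows have squared Euclidean norm at most $Cr/T_{\rm row}$. Their $\ell_1$ norm is at most $C\sqrt r$.

Collect these coefficients in an $n\times n$ matrix $\Lambda_1$, adding those of repeated rows. Then $\Lambda_1\widehat P=\widehat P$. Define $\Lambda_2$ in the same way for the columns. The least-squares estimate is $\Lambda_1Q\Lambda_2^\top$ plus Gaussian noise of variance at most $Cr^2\sigma_Q^2/(T_{\rm row}T_{\rm col})$ in each entry. A union bound gives the first term of the theorem.

The entries of $(I-\Lambda_1)P=(I-\Lambda_1)(P-\widehat P)$ are at most $C\sqrt r\,\sigma\mathcal R$ in absolute value. So the rows of $(I-\Lambda_1)Q=(I-\Lambda_1)PT_2$ have norm at most $Cb\sqrt{rn}\,\sigma\mathcal R$. They lie in the row space of $P$, and hence
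$$\|(I-\Lambda_1)Q\|_{\max}\le Cb\sqrt{r\nu}\,\sigma\mathcal R.$$
The same bound holds for $Q(I-\Lambda_2)^\top$. The second term of the theorem follows from the $\ell_1$ bound and the identity
$$Q-\Lambda_1Q\Lambda_2^\top=(I-\Lambda_1)Q+\Lambda_1Q(I-\Lambda_2)^\top.$$

*Part (ii).* Use the construction of Section A.2 with a uniformly random root row. Its total variation bound also holds jointly with the root. Take $Q^0=P^0$ and $Q^1=P^0+\Delta$.

With the factors in (7), $Q^1=\Phi\operatorname{diag}(I_{2k},0)\Phi^{+}P^1$, where $\Phi^+$ is the pseudoinverse. The analogous identity holds on the right with $\Psi$. Both factors have condition number $1+o(1)$, so the shift is at most $2$ with probability $1-o(1)$.

The two targets agree on the queried submatrix unless a queried row or column is within distance $\ell$ of the root in $\Omega$. Under $\mathbb P_0$, the root is independent of the source data and hence of the queries. There are at most $2n^{\gamma/2}$ queried vertices. By the degree bound and (5), the probability that one is this close to the root is at most $2n^{-\gamma/2}+o(1)$.

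We can therefore couple the two experiments so that the root, the features and all source and target data coincide with probability at least $19/20-o(1)$. By (6), the targets differ by $\tau$ in column $1$ of the root row. The last step of Section A.2 now applies unchanged. ∎
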